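# Fisher Consistency for K-Stage Linear Treatment Regimes Can Require K Finite-Dimensional Concave Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simultaneous direct search estimates a dynamic treatment regime (DTR) by maximizing one surrogate value function over all stages. Laha, Sonabend-W, Mukherjee and Cai obtained Fisher consistency with a non-concave surrogate and suggested that non-concavity may be unavoidable. We prove that it is unavoidable for objectives with finitely many parameters, even in a correctly specified linear model. Consider a $K$-stage randomized trial whose treatment effects are linear in at least two features per stage. We show that no procedure solving fewer than $K$ finite-dimensional concave programs is Fisher consistent. Each program may maximize the expectation of any concave, above-bounded function of the parameters, and may depend arbitrarily on the earlier solutions. No smoothness or margin structure is assumed. Backward least squares uses $K$ concave programs, so the bound is exact, whereas one non-concave program suffices for every $K$. For two stages, we show that one concave program suffices if and only if some stage has a single feature.

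## 1. Introduction

A dynamic treatment regime chooses each of a patient's treatments from the history available at that time. There are two broad ways to learn one. Stagewise methods, such as A-learning (Murphy, 2003; Robins, 2004), start from the last stage and solve one problem per stage. Simultaneous methods, initiated by Zhao et al. (2015), solve a single problem for the whole regime.

Laha et al. (2024), hereafter LSMC, studied which surrogates make the simultaneous approach Fisher consistent. They gave inconsistency theorems for a class of smooth concave margin surrogates and for the bivariate hinge. They then showed that a product of sigmoids is consistent. This product is not concave, so their regret bounds contain an optimization error, which they examine in a model with linear treatment effects (their Section 7). Laha et al. (2025) extended the negative result to smooth, permutation equivariant, relative-margin surrogates.

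These results concern surrogates of particular shapes, and many routes to a concave method remain. One could use the outcomes other than as weights, add auxiliary parameters, impose constraints, or read off the treatment by a rule other than the sign. Failing that, one could try to merge some stages and shorten the backward recursion. We show that, with finitely many parameters, none of these routes works in the linear model.

### 1.1. Main contributions

**The exact number of concave programs.** Suppose that every stage has at least two features, for instance an intercept and one covariate. Theorem 1 shows that Fisher consistency requires $K$ successive finite-dimensional, above-bounded concave programs. The counterexamples have bounded outcomes and covariates with bounded densities, and they satisfy Tsybakov's small noise condition.

**Approximate regret bounds.** Theorem 2 allows an additive error in the bound that converts surrogate regret into regret. In the same model, if the concave objectives take values in $[0,1]$ and the conversion function is fixed, this error can vanish only if the number of parameters diverges.

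**A dichotomy for two stages.** When either stage has one feature, Theorem 3 constructs a single Fisher consistent concave program. Thus the feature requirement in Theorem 1 is sharp for $K=2$.

Section 2 sets up the problem and Section 3 states the results. Sections 4 and 5 discuss earlier work and limitations. The proofs of the theorems are in the Supplement.

### 1.2. Notation

We write $x_+=\max(x,0)$, $Pf=\int f\,dP$ and $\operatorname{sign}(0)=1$. The uniform law on $[0,1]$ is $\upsilon$. Let $\mathcal C_n$ be the set of measures on $[0,1]$ whose density is a positive constant on each of the $2^n$ dyadic cells of length $2^{-n}$. We identify $\mathcal C_n$ with $(0,\infty)^{2^n}$ through the cell masses. Put $\mathcal C=\bigcup_n\mathcal C_n$, and let $\mathcal S$ be the set of probability measures in $\mathcal C$.

## 2. Mathematical formalism

Fix $K\ge2$. A trajectory is $\mathcal D=(O_1,A_1,Y_1,\dots,O_K,A_K,Y_K)$, with features $O_t\in[-2,2]^{k_t}$, treatments $A_t\in\{\pm1\}$ and outcomes $Y_t\in[1,4]$. The history $H_t$ consists of everything observed before $A_t$. Treatments are assigned by independent fair coins. A regime $d=(d_1,\dots,d_K)$ has value
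$$V(d)=P\Big[2^K\Big(\sum_tY_t\Big)\prod_t1[A_t=d_t(H_t)]\Big],$$
and $V^*=\sup_dV(d)$. With $Q_{K+1}=0$, define the Q-functions and treatment effects by
$$Q_t(H_t,a)=E\big[Y_t+\max_{a'}Q_{t+1}(H_{t+1},a')\mid H_t,A_t=a\big],\qquad \mathcal T_t=Q_t(H_t,1)-Q_t(H_t,-1).$$

The **linear model** $\mathcal P=\mathcal P(k_1,\dots,k_K)$ consists of all such laws for which there are vectors $\theta_t$ with $\mathcal T_t=\theta_t^TO_t\neq0$ almost surely. For $K=2$, this is the model of LSMC's Section 7, specialized to a randomized trial.

The standard telescoping identity (Murphy, 2005) is
$$V^*-V(d)=\sum_tE_d\big[|\mathcal T_t|\,1[d_t(H_t)\ne\operatorname{sign}\mathcal T_t]\big],\tag{1}$$
where $E_d$ is the expectation when treatments follow $d$. The law of $H_t$ under $d$ has density at most $2^{t-1}$ with respect to its law under $P$. Hence the rules $d_t=\operatorname{sign}\widehat{\mathcal T}_t$ have vanishing regret whenever every $\widehat{\mathcal T}_t\to\mathcal T_t$ in $L_1(P)$.

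**Definition 1.** A *program* of dimension $D<\infty$ consists of a nonempty convex set $W\subset\mathbb R^D$ and a real function $\psi(w;\mathcal D)$. We require $\psi$ to be bounded above, and $P$-integrable for all $w\in W$ and $P\in\mathcal P$. The program is *concave* if $\psi$ is concave in $w$ for every $\mathcal D$. Write $V_\psi(w)=P\psi(w;\cdot)$ and $V_\psi^*=\sup_WV_\psi$. The *solution* under $P$ is the set of all sequences $(w_n)$ in $W$ with $V_\psi(w_n)\to V_\psi^*$.

The solution determines the set of maximizers, and it remains meaningful when the supremum is not attained.

## 3. Fisher consistency

**Definition 2.** An *$m$-pass procedure* solves $m$ programs in turn. The first is fixed. Each later program, including its dimension, is an arbitrary function of the earlier solutions. The output is a sequence of regimes $(d^{(n)})$, which is an arbitrary function of all $m$ solutions. The procedure is *concave* if all its programs are concave. It is *Fisher consistent* on $\mathcal P$ if $V(d^{(n)})\to V^*$ for every $P\in\mathcal P$.

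Suppose that every maximizing sequence of a program yields asymptotically optimal regimes, as in LSMC's definition. Then that program gives a Fisher consistent one-pass procedure. Definition 2 is more generous, since it also allows the procedure to choose among maximizing sequences.

### 3.1. Concave surrogates

**Theorem 1.** *Let $K\ge2$ and $k_1,\dots,k_K\ge2$. For every concave procedure with at most $K-1$ passes, there are $P,P'\in\mathcal P$ and $\delta>0$ such that:*

1. *the procedure selects the same programs, and obtains the same solutions, under $P$ and $P'$;*
2. *every regime has regret at least $\delta$ under $P$ or under $P'$.*

*In particular, the procedure is not Fisher consistent on $\mathcal P$.*

The two laws come from the following family $\mathcal P_0$. Treatment has a patient-specific cost, which rises by one if the previous dose was skipped. The last dose may produce a response.

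Formally, let $Z_t\sim\nu_t\in\mathcal S$ for $t\le K$, with $\nu_1=\upsilon$. Let $R\sim\nu_{K+1}=\mathrm{Bernoulli}(b)$ with $0<b<1$. These variables and the treatments are all independent. Put $A_0=1$ and
$$X_t=Z_t+1[A_{t-1}=-1],\qquad O_t=(1,X_t,0,\dots,0),\qquad Y_t=3+1[A_t=1]\big(1[t=K]R-X_t\big).$$
We call $\nu_1,\dots,\nu_{K+1}$ the *factors*. The law of $\mathcal D$ is linear in each factor. Define
$$v_{K+1}=b,\qquad v_t=\int(v_{t+1}-z)_+\,\nu_t(dz)\in(0,1).\tag{2}$$
Since $X_{t+1}\ge1$ when $A_t=-1$, backward induction gives
$$Q_t(H_t,a)=3(K-t+1)+1[a=1](v_{t+1}-X_t).$$
Thus $\mathcal T_t=v_{t+1}-X_t$ and $\mathcal P_0\subset\mathcal P$. Each $X_t$ has a bounded density, so the small noise condition holds with exponent one and a constant depending on the law.

If two laws in $\mathcal P_0$ have first-stage thresholds $v_2<v_2'$, then by (1) the two regrets of any regime add up to at least
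$$\int_{v_2}^{v_2'}\min(z-v_2,\,v_2'-z)\,dz=(v_2'-v_2)^2/4.\tag{3}$$

**Remark 1 (Margin surrogates).** Take $K=2$ and $k_1,k_2\ge 2$. Let $\psi_0:\mathbb R^2\to\mathbb R$ be any concave function that is bounded above. Let the scores $f_1,f_2$ range over fixed finite-dimensional spaces of bounded measurable functions, such as linear functions, splines or wavelets. Then $4(Y_1+Y_2)\psi_0(A_1f_1,A_2f_2)$ is a concave program. It therefore fails on $\mathcal P$, even when the spaces contain the true treatment effects.

**Remark 2 (Idea of the proof).** The optimal value of a $D$-dimensional concave program is affine in the law along a subspace of codimension at most $D$. This alone is no contradiction: given $v_{t+1}$, fixing $v_t$ is just one linear constraint on $\nu_t$. The obstruction lies in how that constraint moves with $v_{t+1}$. The derivative of $(v-z)_+$ in $v$ is $1[z<v]$, and these indicators span arbitrarily many dimensions as $v$ crosses an arbitrarily short interval. We show that a concave program can follow only $O(D)$ such dimensions.

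The next result shows that a small additive error does not remove the obstruction, provided the rest of the regret bound is held fixed.

**Theorem 2.** *Let $K\ge2$ and $k_1,\dots,k_K\ge2$. Let $(W_l,\psi_l)$, $l\ge1$, be concave programs of dimensions $D_l$ with $0\le\psi_l\le1$, and let $d_{l,w}$ be a regime for each $w\in W_l$. Suppose that $\epsilon_l\to0$, that $\zeta$ is continuous at $0$ with $\zeta(0)=0$, and that*
$$V^*-V(d_{l,w})\le\zeta\big(V^*_{\psi_l}-V_{\psi_l}(w)\big)+\epsilon_l\qquad\text{for all }l,\ w\in W_l,\ P\in\mathcal P.$$
*Then $D_l\to\infty$.*

### 3.2. Construction of Fisher consistent surrogates

We first recall two known constructions. They show that Theorem 1 is exact and that concavity is its cause.

**$K$ concave passes suffice** (Murphy, 2003; Robins, 2004). Put
$$U_t=\sum_{j\ge t}Y_j+\sum_{j>t}(-A_j\mathcal T_j)_+.$$
Backward induction gives $E[U_t\mid H_t,A_t]=Q_t(H_t,A_t)$, and so $E[2A_tU_t\mid H_t]=\mathcal T_t$. For $t=K,\dots,1$, maximize $-P(2A_tU_t-w^TO_t)^2$, computing $U_t$ from the earlier passes. Every maximizer satisfies $w^TO_t=\mathcal T_t$ almost surely.

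**One non-concave pass suffices** (LSMC, Theorem 3; Laha et al., 2025). Let $\phi$ be increasing, with $\phi(x)+\phi(-x)=1$ and $\phi(\infty)=1$. Put
$$\psi(w;\mathcal D)=2^K\Big(\sum_tY_t\Big)\prod_t\phi(A_tw_t^TO_t),\qquad d_{w,t}=\operatorname{sign}(w_t^TO_t).$$
Then $V_\psi(w)$ is the value of a randomized regime that follows $d_w$ with probability at least $1/2$ at every history. Hence $V_\psi(w)\le2^{-K}V(d_w)+(1-2^{-K})V^*$. Also $V_\psi(c\theta)\to V^*$ as $c\to\infty$, so $V_\psi^*=V^*$ and
$$V^*-V(d_w)\le2^K\big(V_\psi^*-V_\psi(w)\big).$$
After rescaling $\psi$, this is the bound in Theorem 2 with fixed dimension, linear $\zeta$ and no additive error.

Our last result identifies when two stages can be merged.

**Theorem 3.** *Let $K=2$. A Fisher consistent concave one-pass procedure exists on $\mathcal P(k_1,k_2)$ if and only if $\min(k_1,k_2)=1$. In that case dimension $2\max(k_1,k_2)+1$ suffices, and every maximizing sequence yields asymptotically optimal regimes.*

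When $k_1=1$, only the sign of $\theta_1$ is needed, and a concave program can recover it. With two features, the first-stage threshold can take a continuum of values.

## 4. Connection to related literature

**Concave surrogates for DTRs.** The closest results are LSMC's Theorems 1 and 2 and Theorem 3.1 of Laha et al. (2025). They restrict the shape of the surrogate and optimize over all measurable scores. Theorem 1 allows any concave, above-bounded objective and several adaptive passes, but requires finitely many parameters. Neither type of statement implies the other.

Convex margin losses can already fail for linear classifiers in one stage (Long and Servedio, 2010). That failure is different from ours, since least squares solves the one-stage version of our model.

**Dimension bounds for convex losses.** Lemma 1 below is a version of the feasible subspace argument of Ramaswamy and Agarwal (2016) and the flats of Finocchiaro et al. (2021). Their bounds look for a law at which the level set of the target contains no flat of small codimension. For $K=2$, each level set of $(b,v_2)$ in $\mathcal P_0$ is cut out by two linear equations, so that test cannot exclude two parameters there. Our Proposition 1 compares flats at different laws and excludes every finite dimension. Its use of a point of maximal rank is inspired by the theory of developable surfaces (Hartman and Nirenberg, 1959).

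**Joint and sequential elicitation.** A statistic defined in two steps can often be obtained from one optimization, as with the variance or expected shortfall (Fissler and Ziegel, 2016; Frongillo and Kash, 2021). Jia (2026) shows that the $n$th central moment has identifiable elicitation complexity $n$, so the required dimension can be large while remaining finite. In our problem one non-concave optimization of the natural dimension suffices, yet no concave one of any finite dimension does.

## 5. Discussion

For linear regimes with at least two features per stage, a finite-dimensional method in the sense of Definition 2 cannot be simultaneous, concave and Fisher consistent at once. Among concave methods, backward recursion cannot be shortened by even one pass.

Our results concern population objectives. They do not decide LSMC's question about concave surrogates optimized over all measurable scores. Nor do they exclude consistent estimators whose objective changes with the sample size. Theorem 2 says that, for normalized one-pass objectives, such a sequence must have growing dimension or a degenerating regret bound. Finally, the gap $\delta$ in Theorem 1 depends on the procedure, and we do not know the best growth rate of $D_l$ in Theorem 2.

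## Supplement

### S.1. Two lemmas

**Lemma 1.** *Let $W\subset\mathbb R^D$ be nonempty and convex, let $f_1,\dots,f_N:W\to[0,\infty)$ be convex, and put $L(q)=\inf_W\sum_jq_jf_j$. Every $q\in(0,\infty)^N$ lies in a linear subspace $F$ of codimension at most $D$ such that $L$ is linear on $F\cap(0,\infty)^N$.*

*Proof.* We use Theorem 16.4 of Rockafellar (1970). If the domains of finitely many proper convex functions have a common relative interior point, then the conjugate of their sum is the infimal convolution of their conjugates, and the infimum is attained.

Apply this at $0$ to the functions $q_jf_j$, extended by $+\infty$ outside $W$. We obtain $\alpha_j\in\mathbb R$ and $g_j\in\mathbb R^D$ with
$$f_j(w)\ge\alpha_j+g_j^Tw\ \text{ on }W,\qquad\sum_jq_jg_j=0,\qquad\sum_jq_j\alpha_j=L(q).$$
Let $F=\{q':\sum_jq_j'g_j=0\}$. On $F\cap(0,\infty)^N$, the concave function $L(q')-\sum_jq_j'\alpha_j$ is nonnegative. It vanishes at the relative interior point $q$, so it vanishes identically. ∎

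**Lemma 2.** *Fix a program.*

*(a) If two laws have the same solution, every mixture of them has that solution.*

*(b) If $V_\psi^*$ is affine on a finite-dimensional, relatively open convex set of laws, all these laws have the same solution.*

*Proof.* Let $e(w,P)\ge0$ be the surrogate regret $V_\psi^*-V_\psi(w)$ under $P$. In (a), a common maximizing sequence shows that $V_\psi^*$ is affine on the segment. Thus $e(w,\cdot)$ is affine, and a sequence is maximizing for a proper mixture exactly when it is maximizing for both ends.

In (b), given $P$ and $P'$, write $P=cP'+(1-c)P''$ with $0<c<1$ and $P''$ in the set. Then $e(w,P')\le e(w,P)/c$ for all $w$. Now exchange $P$ and $P'$. ∎

### S.2. The main proposition

Call $L:\mathcal C\times\mathcal C\to[0,\infty)$ **$D$-flat** if:

- (i) $L$ is the infimum of a family of linear functionals that are nonnegative on $\mathcal C\times\mathcal C$;
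- (ii) for every $n$, each $q\in\mathcal C_n^2$ lies in a subspace $F$ of codimension at most $D$ such that $L$ is linear on $F\cap\mathcal C_n^2$.

Such an $L$ is concave, positively homogeneous, and continuous on each $\mathcal C_n^2$.

Call a convex set $\mathcal N\subset\mathcal S$ **$D'$-rich** if, for every $n$, there is a subspace $E_n\subset\mathbb R^{2^n}$ of codimension at most $D'$ with $\upsilon\in E_n\cap\mathcal S\subset\mathcal N$.

**Proposition 1.** *Let $L$ be $D$-flat and $\mathcal N$ be $D'$-rich, with $D,D'<\infty$. Let $0<a_0<a_1<1$, and put*
$$a_s=(1-s)a_0+sa_1,\qquad\Phi(\nu,s)=L((1-s)\nu,s\nu),\qquad r(\nu,s)=\int(a_s-z)_+\,\nu(dz).$$
*Then there are $s\in(0,1)$ and $\nu,\nu'\in\mathcal N$ such that $\Phi(\cdot,s)$ is affine on the segment $[\nu,\nu']$ and $r(\nu,s)\ne r(\nu',s)$.*

*Proof.* Suppose, to the contrary, that for every $s\in(0,1)$,
$$r(\cdot,s)\text{ is constant on each segment of }\mathcal N\text{ on which }\Phi(\cdot,s)\text{ is affine.}\tag{4}$$

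**Step 1: a slice of maximal dimension.** A *$\rho$-cap* consists of $s\in(0,1)$, $p\in\mathbb R^\rho$ and an affine map $\xi\mapsto\nu_\xi$ from $[-1,1]^\rho$ into $\mathcal N$, such that $\Phi(\nu_\xi,s)-p\cdot\xi$ has no maximizer on the boundary of the cube. A $0$-cap exists, since the cube is then a point with empty boundary.

Every cap has $\rho\le D$. Otherwise, apply (ii) at a maximizer. It gives a chord of the cube through that maximizer on which the function is affine. The function is then constant on the chord, which produces a boundary maximizer.

Fix a cap $(s_*,p_*,\nu_\xi)$ with $\rho$ as large as possible. Choose $\sigma>0$ so that its boundary values are at least $7\sigma$ below its maximum. Choose a compact interval $I\subset(0,1)$ with $s_*$ in its interior, and an open ball $\mathcal U$ centered at $p_*$. Take them so small that replacing $(s_*,p_*)$ by any $(s,p)\in I\times\mathcal U$ changes $\Phi(\nu_\xi,s)-p\cdot\xi$ by at most $\sigma$, uniformly in $\xi$.

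By (i) and compactness, finitely many functionals $\ell_1,\dots,\ell_J$ from the defining family satisfy
$$\min_j\ell_j((1-s)\nu_\xi,s\nu_\xi)\le\Phi(\nu_\xi,s)+\sigma\qquad\text{on }[-1,1]^\rho\times I.$$
Put
$$\Lambda(\mu)=\sum_j\ell_j(\mu,\mu),\qquad\mathcal N'=\{\mu\in\mathcal N:\Lambda(\mu)=\Lambda(\upsilon)\},\qquad\nu(\xi,\mu)=(1-\eta)\nu_\xi+\eta\mu.$$
For $\eta\in(0,1)$, $\mu\in\mathcal N'$ and $s\in I$,
$$(1-\eta)\Phi(\nu_\xi,s)\le\Phi(\nu(\xi,\mu),s)\le\Phi(\nu_\xi,s)+\sigma+\eta\Lambda(\upsilon).$$
Fix $\eta$ so small that the middle term is always within $2\sigma$ of $\Phi(\nu_\xi,s)$. For $(\mu,p,s)\in\mathcal N'\times\mathcal U\times I$, define
$$G(\mu,p,s)=\max_{\xi\in[-1,1]^\rho}\{\Phi(\nu(\xi,\mu),s)-p\cdot\xi\},$$
and let $\Xi(\mu,p,s)$ be the set of maximizers. The total perturbation of the cap is at most $3\sigma$, so $\Xi(\mu,p,s)$ avoids the boundary.

The function $G$ is convex in $p$, and $-\xi$ is a subgradient for each $\xi\in\Xi(\mu,p,s)$. It is also bounded and Lipschitz in $(p,s)$, uniformly over $\mathcal N'$. Indeed, $\Phi(\nu(\xi,\mu),\cdot)$ is concave on $(0,1)$ and lies between $0$ and $\max_\xi\Lambda(\nu_\xi)+\Lambda(\upsilon)$.

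**Step 2: $G$ is affine in $\mu$.** It is concave in $\mu$, being a partial maximum of a concave function. Suppose it is not affine on a segment $\mu_u$, $u\in[-1,1]$, and let $c$ be the slope of its chord. Then $G(\mu_u,p,s)-cu$ has no maximizer at $u=\pm1$. Hence
$$(\xi,u)\mapsto\Phi(\nu(\xi,\mu_u),s)-p\cdot\xi-cu$$
has no boundary maximizer. This is a $(\rho+1)$-cap, contrary to the choice of $\rho$.

**Step 3: an exact identity.** Let $\xi\in\Xi(\mu,p,s)$ and $\xi'\in\Xi(\mu',p,s)$. On the segment from $\nu(\xi,\mu)$ to $\nu(\xi',\mu')$, Step 2 shows that $\Phi(\cdot,s)$ lies on or below its chord. By concavity it is affine there. By (4), $r(\cdot,s)$ agrees at the two ends.

Write
$$r(\nu(\xi,\mu),s)=g_0(s)+g(s)\cdot\xi+\eta\,r(\mu,s).$$
We have shown that $g(s)\cdot\xi+\eta r(\mu,s)$ is the same for all $\mu\in\mathcal N'$ and $\xi\in\Xi(\mu,p,s)$. Also, $g$ is continuously differentiable, because
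$$\partial_sr(\nu,s)=(a_1-a_0)\,\nu([0,a_s]).\tag{5}$$

Let $\mathcal U'$ be the ball concentric with $\mathcal U$ of half the radius. Fix $\lambda>0$ such that $p+\tau g(s)\in\mathcal U$ for all $p\in\mathcal U'$, $s\in I$ and $\tau\in[0,\lambda]$. The Lipschitz function
$$\tau\mapsto G(\mu,p+\tau g(s),s)-\tau\eta\,r(\mu,s)$$
has derivative $-g(s)\cdot\xi-\eta r(\mu,s)$ almost everywhere, where $\xi\in\Xi(\mu,p+\tau g(s),s)$. This derivative does not depend on $\mu$. Integrating, we find that for $p\in\mathcal U'$ and $s\in I$,
$$G(\mu,p+\lambda g(s),s)-G(\mu,p,s)-\lambda\eta\,r(\mu,s)\quad\text{does not depend on }\mu\in\mathcal N'.\tag{6}$$

**Step 4: measures that charge nearby cells.** Let $h>0$ be the length of $a(I)=\{a_s:s\in I\}$. Put $\gamma=h/(8(D'+2))$, and fix an integer
$$M>(4D+1)/\gamma.$$
From now on $n$ is large enough that every $\nu_\xi$ lies in $\mathcal C_n$.

Consider the polytope of nonnegative vectors $\mu\in E_n$ with total mass one and $\Lambda(\mu)=\Lambda(\upsilon)$. It is defined by at most $D'+2$ equations, so each vertex charges at most $D'+2$ cells. Call a cell *heavy* if some vertex gives it mass at least $2\gamma$.

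Each vertex gives the non-heavy cells total mass at most $2\gamma(D'+2)=h/4$. So does $\upsilon$, which is a mixture of vertices. Hence the number of heavy cells contained in $a(I)$ tends to infinity with $n$. We can therefore choose intervals $I_n\subset I$, with lengths tending to zero, such that $a(I_n)$ contains $M$ distinct heavy cells $\Delta_1,\dots,\Delta_M$.

Averaging the corresponding vertices with $\upsilon$ gives
$$\mu_1,\dots,\mu_M\in\mathcal N'\cap\mathcal C_n,\qquad\mu_j(\Delta_j)\ge\gamma.\tag{7}$$
Let $\bar\mu$ be their average. We suppress the dependence of these objects on $n$. Below, $O(1)$ and $o(1)$ refer to $n\to\infty$ and are uniform over $s\in I_n$.

**Step 5: the maximizers converge.** Pass to a subsequence along which $I_n$ shrinks to a point $s_\infty\in I$. By the Arzelà–Ascoli theorem, we may also assume that each $G(\mu_j,\cdot,s_\infty)$ converges uniformly on $\mathcal U$ to a convex function $G_j$.

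Convex functions are differentiable almost everywhere. We can thus fix $p\in\mathcal U'$ such that every $G_j$ is differentiable at both $p$ and $p+\lambda g(s_\infty)$. Put
$$p^0(s)=p,\qquad p^1(s)=p+\lambda g(s),\qquad\xi_j^i=-\nabla G_j(p^i(s_\infty)).$$
For $s\in I_n$ and $i=0,1$,
$$\text{every point of }\Xi(\mu_j,p^i(s),s)\text{ equals }\xi_j^i+o(1).\tag{8}$$
Indeed, the negative of any limit point of such maximizers is a subgradient of $G_j$ at $p^i(s_\infty)$.

**Step 6: the derivative in $s$.** Fix $i\in\{0,1\}$ and $s\in I_n$. Choose $\bar\xi\in\Xi(\bar\mu,p^i(s),s)$, and put
$$q^i(s)=\big((1-s)\nu(\bar\xi,\bar\mu),\ s\nu(\bar\xi,\bar\mu)\big)\in\mathcal C_n^2.$$
At an interior point of its domain, the supergradients of a concave function obey the chain rule under affine maps (Rockafellar, 1970, Theorem 23.9). Since $\bar\xi$ is an interior maximizer, the restriction of $L$ to $\mathcal C_n^2$ has a supergradient $x=(x_0,x_1)$ at $q^i(s)$ with the following property. Writing $x_u=(1-u)x_0+ux_1$, the quantity $\langle x_s,\nu(\xi,\mu)\rangle-p^i(s)\cdot\xi$ does not depend on $\xi$.

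By homogeneity, $\langle x,\cdot\rangle\ge L$ on $\mathcal C_n^2$, with equality at $q^i(s)$. In particular, $x_0,x_1\ge0$ and $\langle x_u,\nu\rangle\ge\Phi(\nu,u)$. The quantity above is therefore at least $G(\mu,p^i(s),s)$ at each $\mu=\mu_j$, with equality at $\bar\mu$. Both sides are affine in $\mu$, by Step 2. Hence
$$\langle x_s,\nu(\xi,\mu)\rangle-p^i(s)\cdot\xi=G(\mu,p^i(s),s)\qquad\text{for all }\xi\text{ and all }\mu\in\{\bar\mu,\mu_1,\dots,\mu_M\}.\tag{9}$$

Put $y^i(s)=x_1-x_0$. Since $x_0,x_1\ge0$ and $I$ is bounded away from $0$ and $1$, equation (9) gives
$$\langle y^i(s),\nu(\xi,\mu_j)\rangle=O(1)\quad\text{uniformly in }\xi.\tag{10}$$
This affine function of $\xi$ therefore also has slope $O(1)$.

For $s'\in I_n$ and $\xi'\in\Xi(\mu_j,p^i(s'),s')$, the bound $\Phi(\cdot,s')\le\langle x_{s'},\cdot\rangle$ and (9) give
$$G(\mu_j,p^i(s'),s')-G(\mu_j,p^i(s),s)\le(s'-s)\langle y^i(s),\nu(\xi',\mu_j)\rangle-\big(p^i(s')-p^i(s)\big)\cdot\xi'.$$
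The function $s\mapsto G(\mu_j,p^i(s),s)$ is Lipschitz. At an interior point of $I_n$ where it is differentiable, divide by $s'-s$ and let $s'\to s$ from each side. Using (8) and (10), we obtain, for almost every $s\in I_n$,
$$\frac d{ds}G(\mu_j,p^i(s),s)=\langle y^i(s),\nu(\xi_j^i,\mu_j)\rangle-\dot p^i(s)\cdot\xi_j^i+o(1).\tag{11}$$

**Step 7: $y^i(s)$ is nearly constant in all but $D$ directions.** Fix $s^\circ\in I_n$. Let $q^\circ=q^i(s^\circ)$, and let $\xi^\circ$ be the maximizer used to define it. Let $F^i$ be the subspace given by (ii) at $q^\circ$, and let $\ell^i$ be a linear functional equal to $L$ on $F^i\cap\mathcal C_n^2$.

For any $s\in I_n$, the supergradient $x$ from Step 6 satisfies, by (9) and (10),
$$\begin{aligned}\langle x,q^\circ\rangle&=G(\bar\mu,p^i(s),s)+p^i(s)\cdot\xi^\circ+(s^\circ-s)\langle y^i(s),\nu(\xi^\circ,\bar\mu)\rangle\\&=G(\bar\mu,p^i(s^\circ),s^\circ)+p^i(s^\circ)\cdot\xi^\circ+o(1)=\ell^i(q^\circ)+o(1).\end{aligned}$$

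Let $\chi=\sum_jc_j\mu_j$, where $\|c\|_\infty\le1$ and $(-\chi,\chi)\in F^i$. Put $\kappa=\frac{\eta}{2M}\min_{s\in I}\min(s,1-s)$. Since $|\chi|\le M\bar\mu$, both points $q^\circ\pm\kappa(-\chi,\chi)$ lie in $F^i\cap\mathcal C_n^2$. The functional $\langle x,\cdot\rangle-\ell^i$ is nonnegative at both points and is $o(1)$ at their midpoint. Consequently, uniformly in $c$,
$$\langle y^i(s),\chi\rangle=\ell^i(-\chi,\chi)+o(1).\tag{12}$$

**Step 8: a rank contradiction.** Let $\Gamma_n$ be the subspace of $c\in\mathbb R^M$ such that
$$\sum_jc_j=0,\qquad\sum_jc_j\xi_j^0=\sum_jc_j\xi_j^1=0,\qquad(-\chi,\chi)\in F^0\cap F^1,$$
where again $\chi=\sum_jc_j\mu_j$. Its codimension is at most $1+2\rho+2D\le4D+1$. For $c\in\Gamma_n$ we have $\sum_jc_j\nu(\xi_j^i,\mu_j)=\eta\chi$.

Take $c\in\Gamma_n$ with $\|c\|_\infty\le1$. Evaluate (6) at $\mu_j$, multiply by $c_j$ and sum over $j$; the result is zero. Differentiating in $s$ and using (5), (11) and (12) gives
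$$\lambda(a_1-a_0)\,\chi([0,a_s])=\ell^1(-\chi,\chi)-\ell^0(-\chi,\chi)+o(1)$$
for almost every $s\in I_n$. By continuity this holds for all $s\in I_n$. The main term on the right does not depend on $s$. Subtracting the values at the two ends of $\Delta_k$ yields $\chi(\Delta_k)=o(1)$ for every $k$.

Thus the matrices $B_n=(\mu_j(\Delta_k))_{k,j}$ satisfy $B_nc=o(1)$, uniformly over unit vectors $c\in\Gamma_n$. Any subsequential limit $B$ therefore has rank at most $4D+1$. But $B$ is nonnegative with column sums at most one, so its eigenvalues have modulus at most one. By (7),
$$\gamma M\le\operatorname{tr}B\le\operatorname{rank}B\le4D+1.$$
This contradicts the choice of $M$. ∎

### S.3. Proof of Theorem 1

By adding trivial programs, we may assume that there are exactly $K-1$ passes. We prove the following by induction on $j=0,\dots,K-1$.

> There are two laws in $\mathcal P_0$ whose first $K-j$ factors are uniform, which differ only in factor $K-j+1$, and which have different values of $v_{K-j+1}$. Under both laws, the procedure selects the same first $j$ programs and obtains the same solutions.

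For $j=0$, take $b=1/3$ and $b=2/3$.

Suppose the claim holds for some $j\le K-2$, and put $t=K-j\ge2$. Label the two laws $0$ and $1$ so that their values of $v_{t+1}$ are $a_0<a_1$. Let $P_i(\mu)$ be the measure obtained from law $i$ by replacing factor $t$ with $\mu$. It is linear in $\mu$. For $\nu\in\mathcal S$ and $s\in(0,1)$, the law
$$P_{\nu,s}=(1-s)P_0(\nu)+sP_1(\nu)$$
belongs to $\mathcal P_0$, because the mixture changes only factor $t+1$. By (2), it has $v_{t+1}=a_s$ and $v_t=r(\nu,s)$.

Let $\mathcal N$ be the set of $\nu\in\mathcal S$ for which $P_0(\nu)$ and $P_1(\nu)$ both reproduce the solutions already obtained for the first $j$ programs. It is convex by Lemma 2(a).

It is also rich. Fix $n$. For each of these programs and each $i$, apply Lemma 1 at $\upsilon$ to $\mu\mapsto\inf_wP_i(\mu)(c_0-\psi(w;\cdot))$, where $c_0$ is an upper bound for that program's $\psi$. The integrals over single cells are finite, since each cell measure is dominated by a multiple of $\upsilon$. Intersect the resulting subspaces and use Lemma 2(b). This shows that $\mathcal N$ is $D'$-rich, with $D'$ equal to twice the sum of the $j$ dimensions.

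By Lemma 2(a), every $P_{\nu,s}$ with $\nu\in\mathcal N$ reproduces the first $j$ solutions. All these laws therefore lead to the same next program $(W,\psi)$, of dimension $D$, say. With $c_0\ge\psi$, the function
$$L(\mu_0,\mu_1)=\inf_{w\in W}\big(P_0(\mu_0)+P_1(\mu_1)\big)\big(c_0-\psi(w;\cdot)\big)\tag{13}$$
is $D$-flat by Lemma 1. The optimal value of the program under $P_{\nu,s}$ is $c_0-\Phi(\nu,s)$.

Proposition 1 gives $s$ and a segment in $\mathcal N$ on which this optimal value is affine, while the affine function $r(\cdot,s)$ is not constant. Take two distinct interior points of the segment. By Lemma 2(b), the corresponding laws have the same solution in pass $j+1$. They differ only in factor $t$ and have different values of $v_t$. This completes the induction.

At $j=K-1$, the two laws have the same solutions in all passes and thresholds $v_2\ne v_2'$. By (3), we may take $\delta=(v_2-v_2')^2/8$. ∎

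### S.4. Proof of Theorem 2

Suppose not. After passing to a subsequence, $D_l\le D$ for all $l$. Choose two laws in $\mathcal P_0$ that differ only in factor $3$ and have different values of $v_3$. Define $L_l$ by (13), with $t=2$, $\psi=\psi_l$ and $c_0=1$. Each $L_l$ is $D$-flat and is $1$-Lipschitz in the $\ell_1$ norm. Take all limits along a fixed free ultrafilter on $\mathbb N$, and put $L=\lim L_l$.

We check that $L$ is $D$-flat. Each sequence $w_l\in W_l$ defines a limiting nonnegative linear functional that dominates $L$. Choosing $w_l$ within $1/l$ of optimal at a given point gives equality there. This proves (i).

For (ii), fix $q\in\mathcal C_n^2$, and let $\Pi_l$ be the orthogonal projection onto the subspace given by (ii) for $L_l$ at $q$. The limit of $\Pi_l$ is the projection onto a subspace $F\ni q$ of codimension at most $D$. For $q',q''\in F\cap\mathcal C_n^2$, we have $\Pi_lq'\to q'$ and $\Pi_lq''\to q''$. Thus, for a set of indices in the ultrafilter, these projections are positive and
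$$L_l(\Pi_lq'+\Pi_lq'')=L_l(\Pi_lq')+L_l(\Pi_lq'').$$
Taking limits shows that $L$ is additive on $F\cap\mathcal C_n^2$. Being positively homogeneous, it is linear there.

Apply Proposition 1 with $\mathcal N=\mathcal S$. We obtain $P,P'\in\mathcal P_0$ with different $v_2$, such that $\lim V^*_{\psi_l}$ is affine on $[P,P']$. Choose $w_l$ within $1/l$ of optimal under $(P+P')/2$. Its surrogate regrets under $P$ and $P'$ are nonnegative, and their average has limit zero. By the assumed bound, the regret of $d_{l,w_l}$ has limit zero under both laws. This contradicts (3). ∎

### S.5. Proof of Theorem 3

Necessity follows from Theorem 1. For sufficiency, put $S=2(Y_1+Y_2)$. Since $\max_aQ_2(H_2,a)=E[Y_2\mid H_2]+|\mathcal T_2|/2$, we have
$$\mathcal T_2=E[2A_2Y_2\mid H_2],\qquad\mathcal T_1=E[A_1(S+|\mathcal T_2|)\mid H_1].\tag{14}$$

**The case $k_2=1$.** For $w=(\beta,\alpha,\alpha')\in\mathbb R^{1+2k_1}$, let
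$$-\psi=(2A_2Y_2-\beta O_2)^2+(A_1S-\alpha^TO_1)^2+(A_1|O_2|-\alpha'^TO_1)^2.$$
Along any maximizing sequence, $\beta\to\theta_2$. The other two fits converge in $L_2(P)$ to the projections of $A_1S$ and $A_1|O_2|$ on the span of the coordinates of $O_1$. By (14) and the linearity of $\mathcal T_1$, it follows that $(\alpha+|\beta|\alpha')^TO_1\to\mathcal T_1$ in $L_2(P)$. By (1), the signs of this score and of $\beta O_2$ give regimes with vanishing regret.

**The case $k_1=1$.** For $w=(x,\beta,\beta')\in\mathbb R^{1+2k_2}$, put $\omega=A_1O_1$ and $u=\beta^TO_2$. Define
$$f(x,\beta)=(u-\omega x)_+^2+(-u-\omega x)_+^2-4uA_2Y_2+x^2-2\omega Sx,$$
and let $-\psi=f(x,\beta)+(2A_2Y_2-\beta'^TO_2)^2$.

The function $f$ is convex and continuously differentiable. It is bounded below, because the data are bounded and its quadratic terms are at least $(|u|-|\omega x|)_+^2+x^2$.

At $x=0$ we have $f=u^2-4uA_2Y_2$. By (14), the $\beta$-gradient of $Pf$ vanishes at $(0,\theta_2)$, and the $x$-derivative there is
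$$-2P[\omega(|\mathcal T_2|+S)]=-2\theta_1P[O_1^2]\ne0.$$
By convexity, every $(x,\beta)$ with $x\theta_1\le0$ satisfies
$$Pf(x,\beta)\ge Pf(0,\theta_2)>\inf Pf.$$
Every maximizing sequence therefore eventually has $x\theta_1>0$, so that $\operatorname{sign}(xO_1)$ is the optimal first-stage rule. Also $\beta'^TO_2\to\mathcal T_2$ in $L_2(P)$. With $\operatorname{sign}(\beta'^TO_2)$ as the second-stage rule, the regret tends to zero by (1). ∎
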